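\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{obs}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\dy}{\vdash_{\mathit{dy}}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\bv}{\mathsf{bv}}
\newcommand{\pubs}{\mathsf{pubs}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\f}{\mathsf{f}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\nm}{\mathsf{name}}
\newcommand{\hd}{\mathsf{head}}
\newcommand{\gr}{\mathsf{ground}}
\newcommand{\Vq}{\mathcal{V}_q}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\says}{\mathrel{\mathit{says}}}
\newcommand{\lm}{\twoheadleftarrow}

\title{Insecurity for assertions with full disjunction: a dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

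\begin{document}
\maketitle

\begin{abstract}
Ramanujam, Sundararajan and Suresh showed that insecurity for boundedly many sessions is in NP when protocols communicate assertions with equality and existential quantification. They left open the case of full disjunction, where a proof by cases may pass through false hypotheses. We settle this case for terms built from pairing and encryption with arbitrary keys. The answer depends on which contradictions an agent may use to discard a case. If any equality between distinct ground terms may be used, insecurity is NEXPTIME-complete (with the session bound in unary), and it stays in NP when the sessions contain logarithmically many disjunctions. If no case may be discarded, or only cases that equate distinct names or distinct top symbols, insecurity is undecidable, already for one session with eight disjunctions. All these systems have the same attacks in the absence of disjunction, so the upper bound extends the earlier NP theorem.
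\end{abstract}

\section{Introduction}

\subsection{Background}
In the Dolev--Yao model~\cite{DY83}, messages are terms and the network belongs to an intruder, who computes new terms by fixed rules. Many protocols also transmit certificates, such as a proof that a ciphertext holds a valid vote. The model of~\cite{RSS14,RSS17} represents certificates by logical formulas, called \emph{assertions}, from which their recipients may draw conclusions. Existential quantifiers hide values, and disjunctions give partial information about them.

\subsection{The insecurity problem}
The $K$-bounded insecurity problem asks whether the intruder can derive a given secret in a run with at most $K$ sessions. The size of the intruder's messages is unrestricted. For terms alone the problem is NP-complete~\cite{RT03}. Ramanujam, Sundararajan and Suresh~\cite{RSS22,RSS24} proved that it is in NP for assertions with equality, existential quantification, conjunction, predicates, a \emph{says} connective and list membership. List membership serves there as a substitute for disjunction.

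Full disjunction is posed as an open problem in~\cite[Section 7]{RSS22}, which identifies two obstacles: a set of assertions splits into exponentially many cases, and some cases may be inconsistent. The second obstacle forces a choice in the proof system.

\begin{example}\label{ex:vote}
Let $c=\{0\}_s$ with $s$ secret, and suppose that the intruder sees
\[
\exists xy.\,\{x\}_y\bowtie c\wedge(x\bowtie0\vee x\bowtie1)
\quad\text{and}\quad
\exists x'y'.\,\{x'\}_{y'}\bowtie c\wedge(x'\bowtie0\vee x'\bowtie2),
\]
where $\bowtie$ denotes equality. Three of the four cases give $x\bowtie0$. The fourth gives $1\bowtie2$, and the intruder must discard it to learn the vote. However, we cannot allow \emph{every} inconsistent case to be discarded. The case $x\bowtie1$ of the first assertion is already inconsistent, because $c$ encrypts $0$. Discarding it would make a single validity certificate reveal the vote.
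\end{example}

A case should therefore be discarded only when it yields an equality that is visibly false. We consider three kinds of visible falsity. A pair of terms $(t,u)$ is
\begin{itemize}
\item a \emph{$\nm$ conflict} if $t$ and $u$ are distinct names;
\item a \emph{$\hd$ conflict} if neither is a variable and their top symbols differ (a name is its own top symbol);
\item a \emph{$\gr$ conflict} if $t$ and $u$ are distinct ground terms.
\end{itemize}
The last kind corresponds to comparing two bitstrings that one holds. For $R\subseteq\{\nm,\hd,\gr\}$, the system $\vdash_R$ has the rules of~\cite{RSS22}, the usual rules for disjunction, and a rule that closes a case on deriving a conflict of a kind in $R$. Thus $\vdash_\varnothing$ adds disjunction and nothing else.

\subsection{Our contribution}
We determine the status of insecurity for every $R$. Let $N$ be the size of the input, with $K$ in unary. Let $d$ be the largest number of occurrences of $\vee$ in a role. Disjunctions in the secret assertion are not counted in $d$.

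\begin{theorem}\label{thm:main}
Consider $K$-bounded insecurity for $\vdash_R$, over pairing and encryption with arbitrary terms as keys.
\begin{enumerate}
\item If $\gr\in R$, the problem is decidable in nondeterministic time $(2^{Kd}N)^{O(1)}$. In particular, it is in NP on any class of instances with $Kd=O(\log N)$.
\item If $\gr\in R$, the unrestricted problem is NEXPTIME-complete. Hardness holds for $K=1$.
\item If $\gr\notin R$, the problem is undecidable, even for $K=1$ and $d=8$.
\end{enumerate}
\end{theorem}

The theorem remains true with predicates, \emph{says} and list membership (Section~\ref{sec:ext}). When neither the protocol nor the secret contains a disjunction, the new rules do not change the attacks (Observation~\ref{obs:cons}). So part~1 contains the NP theorem of~\cite{RSS22}, read with the conventions of Section~\ref{sec:remarks}.

The proof in~\cite{RSS22} builds one substitution that satisfies all communicated equalities. It uses this substitution to decide which terms can be ``zapped'' to a constant. With disjunction there is no such substitution. Zapping must also keep certain terms \emph{distinct}, since otherwise a discarded case could come back.

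We use a counting argument instead. Within one case, we compute the derivable equalities by merging classes of terms. The ground terms involved can be arbitrarily many, but only linearly many non-ground terms matter. Until two ground terms meet, each merge uses up a class that has no ground term. When two ground terms meet, the case is discarded. Each case therefore depends on linearly many ground terms, and everything else can be compressed. Part~3 shows that comparison of ground terms is essential: without it, a false equality between ciphertexts acts as a substitution on arbitrarily large terms.

\subsection{Related work}
The closest results are those of~\cite{RSS22} and of its later version~\cite{RSS24}. The latter is formulated for more general term algebras, but also excludes full disjunction. The complexity of a propositional assertion language with disjunction was studied in~\cite{RSS14}, including the effect of bounding the number of disjunctions. Disjunction together with quantifiers appears in~\cite{RSS17}, as does the idea of closing a case on a conflict of names. The reduction of derivability to cases, with a resulting $\Pi_2^p$ bound, is sketched in~\cite[Section 7]{RSS22}. We prove it here without any consistency assumption.

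Several of our tools are adaptations of known ones. Lemma~\ref{lem:local} is a variant of the model construction for congruence closure~\cite{Sho78}. Lemma~\ref{lem:zap} traces a term back to the point where the intruder built it, as in~\cite{RT03,RSS22}. It keeps terms distinct by using long tuples, a familiar device for deducibility constraints with disequalities (see~\cite{CCZ10}). The use of hypotheses to simulate second-order substitution comes from Degtyarev and Voronkov's work on simultaneous rigid $E$-unification~\cite{DV96}. Here that simulation has to survive the projection rule and $\hd$ conflicts, and honest agents may send only what they can prove.

\subsection{Organization of the paper}
Section~\ref{sec:model} gives the proof systems, Section~\ref{sec:deriv} analyses derivability, and Section~\ref{sec:prot} defines runs. Section~\ref{sec:upper} proves the upper bound and Section~\ref{sec:lower} the two lower bounds. Section~\ref{sec:ext} treats the extended syntax, and Section~\ref{sec:future} lists open questions. Routine proofs are in Appendix~\ref{app}.

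\section{The Dolev--Yao model: terms and formulas}\label{sec:model}

\subsection{Terms: syntax and derivation system}
Terms are given by $t::=x\mid m\mid(t,u)\mid\{t\}_u$, where $x$ is a variable and $m$ a name. We write $\f$ for either constructor. Some names are keys and come with an inverse key; for every other term $k$ we put $k^{-1}=k$. A set $\Vq$ of variables is reserved for quantification. A term is \emph{ground} if it has no variables at all, and $\st(\cdot)$ denotes the set of subterms.

We write $X\dy t$ if $t$ can be obtained from $X$ by the following rules. The \emph{constructor} rules derive $\f(t_0,t_1)$ from $t_0$ and $t_1$. The \emph{destructor} rules derive $t_0$ and $t_1$ from $(t_0,t_1)$, and $t$ from $\{t\}_k$ and $k^{-1}$. The term taken apart is the \emph{major premise}. This relation is decidable in time polynomial in the number of distinct subterms~\cite{RT03}.

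\begin{lemma}\label{lem:dy}
\begin{enumerate}
\item[(a)] Let $\pi$ prove $X\dy t$, and let $s\in\st(t)\setminus\st(X)$. Then some subproof of $\pi$ derives $s$ by a constructor rule.
\item[(b)] Let $Y\subseteq\Vq$, and let no variable of $\Vq$ occur in $S_0$. Then $S_0\cup Y$ derives exactly the terms built by constructors from $Y$ and from terms derivable from $S_0$.
\end{enumerate}
\end{lemma}

\subsection{Formulas}
Until Section~\ref{sec:ext}, assertions are given by
\[
\alpha::=t\bowtie u\mid\alpha_0\wedge\alpha_1\mid\alpha_0\vee\alpha_1\mid\exists x.\alpha\qquad(x\in\Vq).
\]
We identify assertions up to renaming of bound variables. We keep bound variables distinct from each other and from free ones, and write $\bv(\alpha)$ for the set of them. The \emph{terms of $\alpha$} are the sides of its equalities. The set $\pubs(\alpha)$ of \emph{public terms} consists of the subterms found at the outermost positions below which no variable of $\Vq$ occurs.

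\begin{definition}
An assertion $\alpha$ is \textbf{expressible} from $S$ if $S\cup\bv(\alpha)$ derives every term of $\alpha$. A \textbf{context} is a pair $(S;A)$ of finite sets such that $S=S_0\cup Y$ is as in Lemma~\ref{lem:dy}(b), $S_0$ contains a name, and every assertion in $A$ is expressible from $S$.
\end{definition}

By Lemma~\ref{lem:dy}(b), an assertion with no free variable in $\Vq$ is expressible from such an $S$ exactly when $S$ derives its public terms.

\subsection{Proof system for assertions}
Table~\ref{tab} defines $(S;A)\vdash_R\gamma$ for contexts $(S;A)$.

\begin{table}[ht]
\begin{gather*}
\frac{\alpha\in A}{\alpha}\,\mathsf{ax}\qquad
\frac{S\dy t}{t\bowtie t}\,\mathsf{eq}\qquad
\frac{t\bowtie u}{u\bowtie t}\,\mathsf{sym}\qquad
\frac{t\bowtie u\quad u\bowtie v}{t\bowtie v}\,\mathsf{trans}\\[1ex]
\frac{t_0\bowtie u_0\quad t_1\bowtie u_1}{\f(t_0,t_1)\bowtie\f(u_0,u_1)}\,\mathsf{cons}\qquad
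\frac{\f(t_0,t_1)\bowtie\f(u_0,u_1)\quad S\dy t_0,t_1,u_0,u_1}{t_i\bowtie u_i}\,\mathsf{proj}\\[1ex]
\frac{\alpha_0\quad\alpha_1}{\alpha_0\wedge\alpha_1}\,{\wedge}\mathsf{i}\qquad
\frac{\alpha_0\wedge\alpha_1}{\alpha_i}\,{\wedge}\mathsf{e}\qquad
\frac{t\bowtie u\quad(t,u)\text{ a conflict of a kind in }R}{\gamma}\,\bot^\dagger\\[1ex]
\frac{\alpha[t/x]\quad S\dy t}{\exists x.\alpha}\,\exists\mathsf{i}^\dagger\qquad
\frac{\exists x.\alpha\quad(S\cup\{x\};A\cup\{\alpha\})\vdash\gamma}{\gamma}\,\exists\mathsf{e}\\[1ex]
\frac{\alpha_i}{\alpha_0\vee\alpha_1}\,{\vee}\mathsf{i}^\dagger\qquad
\frac{\alpha_0\vee\alpha_1\quad(S;A\cup\{\alpha_0\})\vdash\gamma\quad(S;A\cup\{\alpha_1\})\vdash\gamma}{\gamma}\,{\vee}\mathsf{e}
\end{gather*}
\caption{The system $\vdash_R$. The context $(S;A)$ is omitted where it does not change. Rules marked $\dagger$ require a conclusion expressible from $S$. In $\exists\mathsf{e}$, $x$ is not free in $S$, $A$ or $\gamma$.}\label{tab}
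\end{table}

\subsection{Remarks about the proof rules}\label{sec:remarks}
Sending an assertion reveals its public terms. Without $\dagger$, an agent could send a term it does not know by placing it in an unused disjunct. For $\exists\mathsf{i}$, the condition used in~\cite{RSS22} is that the occurrences of $x$ be \emph{abstractable}. This means that the subterms on the path to each occurrence, and their siblings, are derivable from $S$ and the bound variables.

\begin{obs}\label{obs:expr}
Every assertion derivable from a context $(S;A)$ is expressible from $S$. In $\exists\mathsf{i}$, the condition $\dagger$ is equivalent to abstractability.
\end{obs}

Two conventions differ from the wording of~\cite{RSS22}. First, we allow arbitrary terms as keys, as in~\cite{RT03}, so that terms are closed under substitution. Second, we define $\pubs$ by positions. Thus $m$ is public in $\exists y.\{m\}_y\bowtie\{m\}_k$, although it also occurs inside the public term $\{m\}_k$. This ensures that recipients can express what they receive.

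\section{Derivability problem for $\vdash_R$}\label{sec:deriv}

The \emph{cases} of an assertion are pairs $(Y;E)$ of a set of variables and a set of equalities.
\begin{itemize}
\item The only case of $t\bowtie u$ is $(\varnothing;\{t\bowtie u\})$.
\item A case of $\alpha_0\vee\alpha_1$ is a case of either disjunct.
\item A case of $\alpha_0\wedge\alpha_1$ is the componentwise union of a case of each conjunct.
\item A case of $\exists x.\alpha$ is $(Y\cup\{x\};E)$, for a case $(Y;E)$ of $\alpha$.
\end{itemize}
The cases of a context $(S;A)$ are the contexts $(S\cup Y;E)$, where $(Y;E)$ is a union of one case of each member of $A$. If $\vee$ occurs $e$ times in $A$, there are at most $2^e$ cases.

Fix a case $(T;E)$, and let $D=\{t\mid T\dy t\}$. A term $\f(t_0,t_1)$ with $t_0,t_1\in D$ is \emph{open}, and $t_0,t_1$ are its \emph{parts}. The other members of $D$ are \emph{basic}. They are names, variables or ciphertexts, and they lie in $\st(T)$ by Lemma~\ref{lem:dy}(a).

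\begin{definition}\label{def:approx}
Let $\approx$ be the least equivalence on $D$ such that
\begin{enumerate}
\item[(E1)] the two sides of each equality in $E$ are equivalent;
\item[(E2)] two open terms with the same constructor are equivalent if and only if their corresponding parts are equivalent.
\end{enumerate}
The case is \textbf{refuted} if $t\approx u$ for some conflict $(t,u)$ of a kind in $R$. It \textbf{satisfies} an assertion $\gamma$ expressible from $T$ if $\gamma$ is true when $\bowtie$ is read as $\approx$ and quantifiers range over $D$.
\end{definition}

Assertions are positive and bind each variable once. So the case satisfies $\gamma$ exactly when some $\mu:\bv(\gamma)\to D$ makes $\gamma$ true with its quantifiers erased. We call $\mu$ a \emph{solution} of $\gamma$.

\begin{theorem}\label{thm:cases}
$(S;A)\vdash_R\gamma$ if and only if $\gamma$ is expressible from $S$ and every case of $(S;A)$ is refuted or satisfies $\gamma$.
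\end{theorem}

The proof is in Appendix~\ref{app}. We next show that $\approx$ can be computed locally, whether or not $E$ is consistent. A \emph{domain} is a subterm-closed set $W\supseteq\st(T\cup E)$, possibly infinite. Put $Z=W\cap D$. This set contains all basic terms, and the parts of its open members. Let $\sim$ be the least equivalence on $Z$ satisfying (E1), and (E2) for open terms in $Z$. Write $[z]$ for the $\sim$-class of $z$.

Define $\val(t)$ for $t\in D$ by recursion. If $t$ is basic, $\val(t)=[t]$. If $t=\f(t_0,t_1)$ is open,
\[
\val(t)=\begin{cases}
[\f(z_0,z_1)]&\text{if some open $\f(z_0,z_1)\in Z$ has $[z_i]=\val(t_i)$ for $i=0,1$},\\
\langle\f,\val(t_0),\val(t_1)\rangle&\text{otherwise.}
\end{cases}
\]
The first line is unambiguous by (E2) for $\sim$. Every value is either a \emph{class} or a formal \emph{triple}. Note that if an open term has a class as its value, so do its parts.

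\begin{lemma}[Locality]\label{lem:local}
For $z\in Z$ we have $\val(z)=[z]$. For $t,u\in D$ we have $t\approx u$ if and only if $\val(t)=\val(u)$. In particular, $\approx$ and $\sim$ agree on $Z$.
\end{lemma}
\begin{proof}
The first claim follows by induction on $z$. Hence equality of values satisfies (E1). It also satisfies (E2). Indeed, the value of an open term depends only on its constructor and the values of its parts. Conversely, let two open terms have the same constructor and the same value. If the value is a triple, it records the values of the parts. If it is a class, the parts have equal values by (E2) for $\sim$. So $t\approx u$ implies $\val(t)=\val(u)$.

For the other direction, $\sim$ is contained in $\approx$ by minimality. Induction on $t$ then shows that $\val(t)=[z]$ implies $t\approx z$. This settles equal class values. Two terms with the same triple as value are open, with the same constructor and with parts of equal values. They are equivalent by induction.
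\end{proof}

\begin{lemma}[Small witnesses]\label{lem:wit}
Let $W\supseteq\st(\gamma)$ be a domain, and suppose that at most $M$ compound subterms of $\gamma$ contain a bound variable. If $\gamma$ has a solution, it has a solution $\nu$ whose values have, in total, at most $M$ subterms outside $W$.
\end{lemma}
\begin{proof}
Let $\mu$ be a solution and let $\m\in T$ be a name. Let $P$ be the set of subterms of $\gamma$ derivable from $T\cup\bv(\gamma)$. It includes the terms of $\gamma$. By Lemma~\ref{lem:dy}(b), $\mu(P)\subseteq D$, and a compound member of $P$ containing a bound variable has both immediate subterms in $P$. Members of $P$ without bound variables lie in $Z$. So at most $M$ triples belong to $\val(\mu(P))$.

Define a term $r(v)\in D$ for each value $v$. For a class $v$, choose a member of $v$. For a triple $v=\langle\f,v_0,v_1\rangle$ in $\val(\mu(P))$, let $r(v)=\f(r(v_0),r(v_1))$. For any other triple, let $r(v)=\m$. Put $\nu(x)=\mu(x)$ if $\mu(x)\in W$, and $\nu(x)=r(\val(\mu x))$ otherwise. A subterm of some $\nu(x)$ outside $W$ is $r(v)$ for one of the at most $M$ triples above.

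We claim that
\begin{equation}\label{eq:wit}
\nu(t)\approx r(\val(\mu t))\qquad\text{for all }t\in P.
\end{equation}
This is immediate if $t$ is a bound variable or contains none. Otherwise $t=\f(t_0,t_1)$ with $t_0,t_1\in P$, and we use induction. If $\val(\mu t)$ is a triple, \eqref{eq:wit} follows from the definition of $r$ and (E2). If not, $\val(\mu t)=[\f(z_0,z_1)]$ with $\val(\mu t_i)=[z_i]$. Then $\nu(t_i)\approx z_i$, so $\nu(t)\approx\f(z_0,z_1)\approx r(\val(\mu t))$.

By \eqref{eq:wit} and Lemma~\ref{lem:local}, each equality of $\gamma$ that holds under $\mu$ holds under $\nu$. So $\nu$ is a solution.
\end{proof}

\begin{lemma}[Small conflicts]\label{lem:conf}
Let $W$ be a domain.
\begin{enumerate}
\item[(a)] If $\approx$ contains a $\nm$ or $\hd$ conflict, it contains one of the same kind with both terms in $Z$.
\item[(b)] If $W$ is finite and $\approx$ contains a $\gr$ conflict, it contains one with at most $|W|+2$ subterms outside $W$.
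\end{enumerate}
\end{lemma}
\begin{proof}
(a) The two terms have different top symbols, so their common value is a class. Each of them is therefore basic, and so in $Z$, or equivalent to an open member of $Z$ with the same constructor.

(b) Choose distinct ground terms $t\approx u$ so that the larger of their tree sizes is minimal. Their value is a class, since otherwise two corresponding parts would form a smaller conflict. Members of $D\setminus W$ are open, and $W$ is subterm-closed. Descending from $t$ and $u$, we find that all their subterms outside $W$ lie in $D$ and have classes as values. By minimality, distinct proper subterms of this sort have distinct values. There are at most $|W|$ classes.
\end{proof}

\begin{theorem}\label{thm:deriv}
With terms given as DAGs, deciding whether a case is refuted or satisfies $\gamma$ is in NP. Hence $(S;A)\vdash_R\gamma$ is decidable in nondeterministic time polynomial in the input size and $2^e$, where $\vee$ occurs $e$ times in $A$. It is also in $\Pi_2^p$.
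\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:wit} and~\ref{lem:conf} with $W=\st(T\cup E\cup\{\gamma\})$, and guess a small solution or a small conflict. Add to $W$ all subterms of the terms to be compared. On this finite domain, compute $\sim$ by saturation in polynomial time. By Lemma~\ref{lem:local} this verifies the guess. The remaining claims follow from Theorem~\ref{thm:cases}.
\end{proof}

\section{Protocols and the insecurity problem}\label{sec:prot}

We use the protocol model of~\cite{RSS22}. There are finitely many agents, among them the intruder $I$. Each agent $a$ starts with a finite set $X_a$ of ground terms, which includes the name $a$.

A \emph{protocol} is a finite set of \emph{roles} $(\beta_1,\alpha_1)\cdots(\beta_l,\alpha_l)$, where $\beta_i$ is received and $\alpha_i$ is sent in reply. These assertions have no free variable in $\Vq$. A free variable that first occurs in a send is an \emph{agent variable}. A \emph{session} is a prefix of a role, assigned to an honest agent, with the agent variables replaced by names. Different sessions are renamed to have disjoint variables.

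\begin{definition}
Let $\xi=(u_1:\beta_1\Rightarrow\alpha_1)\cdots(u_n:\beta_n\Rightarrow\alpha_n)$ be an interleaving of sessions, and let $\sigma$ map its free variables to ground terms. Put
\[
\Phi_i=\{\alpha_1,\dots,\alpha_i\},\qquad X_i=X_I\cup\pubs(\Phi_i),\qquad\Psi_i=\{\beta_j\mid j\le i,\ u_j=u_i\}.
\]
The pair $(\xi,\sigma)$ is a \textbf{run} if, for $1\le i\le n$,
\[
\sigma(X_{i-1};\Phi_{i-1})\vdash_R\sigma(\beta_i)\qquad\text{and}\qquad(X_{u_i}\cup\pubs(\Psi_i);\Psi_i)\vdash_R\alpha_i.
\]
It is an \textbf{attack} on $\gamma$ if moreover $\sigma(X_n;\Phi_n)\vdash_R\sigma(\gamma)$. The \textbf{$K$-bounded insecurity problem} takes a protocol, the sets $X_a$, an assertion $\gamma$ and $K$ in unary. It asks whether there is an attack on $\gamma$ with at most $K$ sessions.
\end{definition}

The condition on honest agents does not involve $\sigma$. Every variable of $X_i$ occurs in $\pubs(\beta_k)$ for some $k\le i$, and in a run $\sigma(X_{k-1})$ derives $\sigma(\pubs(\beta_k))$ by Observation~\ref{obs:expr}. The same observation shows, by induction along the run, that each name in a communicated assertion occurs in some $X_a$.

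\begin{obs}\label{obs:cons}
If $\xi$ and $\gamma$ contain no disjunction, then $(\xi,\sigma)$ is an attack for $\vdash_R$ exactly when it is an attack for the system without ${\vee}\mathsf{i}$, ${\vee}\mathsf{e}$ and $\bot$.
\end{obs}

\section{Insecurity with ground conflicts is in NEXPTIME}\label{sec:upper}

\subsection{Preliminaries}
Throughout this section $\gr\in R$. Fix an attack $(\xi,\sigma)$ on $\gamma$ with at most $K$ sessions, and put $\beta_{n+1}=\gamma$. Let $C$ be the set of subterms of $X_I$, $\xi$ and $\gamma$. Let $M$ be the total size of these three objects, so that $|C|\le M$ and $n+1\le M$. Let $G_0$ be the set of ground terms in $\sigma(C)$.

\begin{definition}
Let $G\supseteq G_0$ be a finite set of ground terms. A map $h$ from terms to terms is a \textbf{$G$-zap} if
\begin{enumerate}
\item[(Z1)] $h$ fixes names and variables, maps ground terms to ground terms, and is injective on $G$;
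\item[(Z2)] $h(\f(t_0,t_1))=\f(h(t_0),h(t_1))$ whenever $\f(t_0,t_1)$ is non-ground or belongs to $G$;
\item[(Z3)] for $0\le i\le n$, $\sigma(X_i)\dy t$ implies $h(\sigma(X_i))\dy h(t)$.
\end{enumerate}
Given $h$, we define the substitution $\sigma^*$ by $\sigma^*(x)=h(\sigma(x))$.
\end{definition}

The following is immediate by induction on $t$.

\begin{obs}\label{obs:comm}
Let $\lambda$ be a substitution such that $G$ contains every ground term in $\lambda(\st(t))$. Then $h(\lambda(t))$ is the result of applying the substitution $x\mapsto h(\lambda(x))$ to $t$. In particular, $h(\sigma(t))=\sigma^*(t)$ for $t\in C$.
\end{obs}

We first find a small $G$ for which every $G$-zap preserves the attack. We then construct a $G$-zap with small values.

\subsection{Each case depends on few ground terms}

\begin{theorem}\label{thm:support}
There is a set $G\supseteq G_0$ of $O(2^{Kd}M^2)$ ground terms such that $(\xi,\sigma^*)$ is an attack on $\gamma$ for every $G$-zap $h$.
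\end{theorem}
\begin{proof}
The derivations of honest agents are unaffected. For any $G$-zap, $\sigma^*(\beta_{i+1})$ is expressible from $\sigma^*(X_i)$, by (Z3) and Observation~\ref{obs:comm} applied to its public terms. It remains to check the condition on cases in Theorem~\ref{thm:cases}.

Fix $0\le i\le n$ and a case $(X_i\cup Y;E)$ of $(X_i;\Phi_i)$. There are at most $2^{Kd}M$ such choices. Write $\beta=\beta_{i+1}$. The corresponding cases under $\sigma$ and $\sigma^*$ are
\[
\kappa=(\sigma(X_i)\cup Y;\sigma(E))\qquad\text{and}\qquad\kappa^*=(\sigma^*(X_i)\cup Y;\sigma^*(E)).
\]
We use $D,\approx$ for $\kappa$ and $D^*,\approx^*$ for $\kappa^*$. We shall \emph{mark} $O(M)$ ground terms, without reference to $h$. We then show that $\kappa^*$ is refuted or satisfies $\sigma^*(\beta)$ whenever $G$ contains the marked terms. The theorem follows by taking $G$ to be $G_0$ together with all terms marked for all choices.

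By (Z1)--(Z3) and Lemma~\ref{lem:dy}(b), $h(D)\subseteq D^*$. Hence, if an open term $\f(t_0,t_1)$ of $\kappa$ is non-ground or in $G$, its image is the open term $\f(h(t_0),h(t_1))$ of $\kappa^*$.

\medskip\noindent\emph{The domain.}
Let $W_0$ consist of $\sigma(C)$ and \emph{all} ground terms. It is a domain for $\kappa$ that contains $\st(\sigma(\beta))$ and has at most $M$ non-ground members. If $\kappa$ is refuted, let $W=W_0$. Otherwise $\kappa$ satisfies $\sigma(\beta)$. Take the solution $\nu$ given by Lemma~\ref{lem:wit} for $W_0$, and mark the ground terms of $\nu\sigma(C)$. Let $W$ consist of $W_0$, the subterms of the values of $\nu$, and $\nu\sigma(C)$. In both situations $W$ is a domain with at most $3M$ non-ground members. Put $Z=W\cap D$.

\medskip\noindent\emph{Merging.}
Start from the partition of $Z$ into singletons. A \emph{step} merges the distinct blocks of two terms $s,t$ for one of the following reasons.
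\begin{enumerate}
\item[(i)] The equality $s\bowtie t$ belongs to $\sigma(E)$.
\item[(ii)] The terms $s,t$ are open with the same constructor, and their corresponding parts already share blocks.
\item[(iii)] The terms $s,t$ are corresponding parts of two open members of $Z$ that have the same constructor and already share a block.
\end{enumerate}
In (ii) and (iii), mark whichever of the two open terms are ground. Perform steps until none is possible, but halt at once if some block holds two distinct ground terms.

A step that does not cause this halt involves a block with no ground term, and so lowers the number of such blocks by one. Initially there are at most $3M$ of them. Thus there are at most $3M+1$ steps, although $Z$ is infinite, and they mark at most $6M+2$ terms.

By induction on the steps,
\begin{equation}\label{eq:inv}
\text{if $s$ and $t$ share a block, then }h(s)\approx^*h(t).
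\end{equation}
In a step of type (i), $h(s)\bowtie h(t)$ belongs to $\sigma^*(E)$ by Observation~\ref{obs:comm}. In a step of type (ii) or (iii), each of the two open terms is non-ground or marked, so (E2) applies to their images in $\kappa^*$.

\medskip\noindent\emph{The outcome.}
Suppose the process halts with two distinct ground terms in one block. Mark both. By (Z1) their images are distinct ground terms, and by \eqref{eq:inv} these are equivalent. Since $\gr\in R$, the case $\kappa^*$ is refuted.

Otherwise the process ends with no step possible and with at most one ground term in each block. The final partition is then $\sim$, which agrees with $\approx$ on $Z$ by Lemma~\ref{lem:local}. As $Z$ contains every ground member of $D$, there is no $\gr$ or $\nm$ conflict in $\approx$. Two possibilities remain.
\begin{itemize}
\item The case $\kappa$ is refuted by a $\hd$ conflict. By Lemma~\ref{lem:conf}(a), choose the conflict in $Z$, and mark its ground members. Then $h$ preserves both top symbols, so $\kappa^*$ is refuted by \eqref{eq:inv}.
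\item The case $\kappa$ is not refuted. Put $\nu^*(x)=h(\nu(x))\in D^*$. Let $t\bowtie u$ be an equality of $\beta$ with $\nu\sigma(t)\approx\nu\sigma(u)$. Both terms lie in $Z$. By \eqref{eq:inv} and Observation~\ref{obs:comm}, $\nu^*\sigma^*(t)\approx^*\nu^*\sigma^*(u)$. So $\nu^*$ is a solution of $\sigma^*(\beta)$ in $\kappa^*$.
\end{itemize}
In all, at most $7M+4$ terms have been marked.
\end{proof}

\subsection{The small substitution $\sigma^*$}

\begin{lemma}\label{lem:zap}
For every finite set $G\supseteq G_0$ of ground terms, there is a $G$-zap for which the values of $\sigma^*$ have $O(|G|^2)$ distinct subterms in total.
\end{lemma}
\begin{proof}
Fix a name $\m\in X_I$, and let $\m_0=\m$ and $\m_{l+1}=(\m_l,\m)$. Let $F=\{g_1,\dots,g_r\}$ be the set of compound terms outside $G$ that are immediate subterms of members of $G$. Thus $r\le2|G|$. Put $L=|G|+1$.

Let $h$ fix names and variables, and define it by (Z2) on compound terms that are non-ground or in $G$. Put $h(g_j)=\m_{jL}$, and $h(t)=\m_1$ for every other compound ground term $t\notin G$. Each $\sigma(x)$ is in $G$. So a subterm of $\sigma^*(x)$ lies in $h(G)$, or is a name that is an immediate subterm of a member of $G$, or is $\m_l$ with $l\le rL$. This gives the size bound.

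\medskip\noindent\emph{Injectivity.}
Let $s,t$ be names or members of $G\cup F$, with $h(s)=h(t)$. We show that $s=t$ by induction on the size of $h(s)$. If neither is in $F$, then $h$ preserves their top symbols, and we apply the induction hypothesis to their immediate subterms, if any.

Otherwise, say $s=g_j$. Starting at $t$, move to the left immediate subterm as long as the current term is a compound member of $G$. After $l<L$ moves we reach a term $t'$ that is a name or lies in $F$, and $h(t')=\m_{jL-l}$. Since $jL-l\ge1$, $t'$ is not a name. So $t'=g_{j'}$ with $j'L=jL-l$. This forces $l=0$ and $j'=j$, whence $t=s$.

\medskip\noindent\emph{Property (Z3).}
We use induction on $i$, and within it on the size of a proof of $\sigma(X_i)\dy t$. Axioms are immediate. Suppose the last rule is a constructor. If $t\in G$, the same rule applies to the images. If $t\notin G$, then $h(t)$ is built from $\m$ by pairing.

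Suppose the last rule is a destructor with major premise $s$. The map $h$ fixes names and keeps compound terms compound, so $h(k^{-1})=h(k)^{-1}$. Hence, if $s\in G$, the same rule applies to the images.

Let $s\notin G$. Take the least $j\le i$ such that $s$ is a subterm of a term derivable from $\sigma(X_j)$. We claim that $s\notin\st(\sigma(X_j))$. Otherwise, as $s\notin G_0$, it is a subterm of $\sigma(x)$ for a variable $x$ of $X_j$. This variable occurs in some $p\in\pubs(\beta_k)$ with $k\le j$. But $\sigma(X_{k-1})\dy\sigma(p)$, contradicting the choice of $j$.

Recall that $t$ is an immediate subterm of $s$. If $j<i$, Lemma~\ref{lem:dy}(a) gives $\sigma(X_j)\dy t$, and the outer induction hypothesis applies because $X_j\subseteq X_i$. If $j=i$, apply that lemma to the given proof of $s$. It yields a smaller proof of $t$, and the inner induction hypothesis applies.
\end{proof}

\subsection{The algorithm for insecurity}

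\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Guess at most $K$ sessions and an interleaving $\xi$, of size polynomial in $N$. By Theorem~\ref{thm:support} and Lemma~\ref{lem:zap}, if $\xi$ admits an attack, it admits one whose substitution has DAG size $(2^{Kd}N)^{O(1)}$. Guess this substitution. It remains to verify $2n+1$ derivabilities, each from a context with at most $Kd$ disjunctions. Theorem~\ref{thm:deriv} does so within the stated time.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Preliminaries}
Both reductions use one honest agent $B$ and one role $(\beta_1,\alpha_1)(\beta_2,\alpha_2)$, without agent variables. The set $X_I$ consists of \emph{public} names. The set $X_B$ contains these, further symmetric keys $s_i$, and a name $\mathit{sec}$. We put $c_i=\{0\}_{s_i}$ and take $\alpha_2=\gamma=(\mathit{sec}\bowtie\mathit{sec})$.

The assertion $\beta_1$ is a conjunction of equalities $x\bowtie x$. It lets the intruder choose for each such $x$ any term built from public names. The agent $B$ will be able to derive $\alpha_1$. The public terms of $\alpha_1$ will be the $c_i$, together with terms built from public names and variables of $\beta_1$. So in each case of $\sigma(X_1;\Phi_1)$, the basic terms are the public names, the $c_i$ and the bound variables of $\alpha_1$.

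The name $\mathit{sec}$ is released only in the second step. Hence there is an attack with one session exactly when some $\sigma$ maps the variables of $\beta_1$ to terms over public names and satisfies
\begin{equation}\label{eq:goal}
\sigma(X_1;\Phi_1)\vdash_R\sigma(\beta_2).
\end{equation}

An \emph{evaluation} of a case $(T;E)$ is a map $\theta$ from $D$ to terms with the following properties. It fixes names and maps basic ciphertexts to ciphertexts. It satisfies $\theta(\f(t_0,t_1))=\f(\theta t_0,\theta t_1)$ on open terms. Finally, $\theta(t)=\theta(u)$ for each $t\bowtie u$ in $E$. We specify $\theta$ by listing the basic terms that it moves.

\begin{obs}\label{obs:eval}
If $\theta$ is an evaluation, then $t\approx u$ implies $\theta(t)=\theta(u)$. In particular, $\approx$ contains no $\nm$ or $\hd$ conflict.
\end{obs}
\begin{proof}
Equality under $\theta$ satisfies (E1) and (E2), and $\theta$ preserves the top symbol of every non-variable term.
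\end{proof}

\subsection{NEXPTIME-hardness}
A \emph{dependency quantified Boolean formula} consists of a propositional formula $\varphi$ in negation normal form over $p_1,\dots,p_n,q_1,\dots,q_r$, and sets $J_1,\dots,J_r\subseteq\{1,\dots,n\}$. It is \emph{true} if there are functions $Q_j:\{0,1\}^{J_j}\to\{0,1\}$ such that, for every $v\in\{0,1\}^n$, the assignment $p_i=v_i$, $q_j=Q_j(v|_{J_j})$ satisfies $\varphi$. Deciding truth is NEXPTIME-complete~\cite{PRA01}.

\begin{theorem}\label{thm:hard}
For every $R$, $1$-bounded insecurity is NEXPTIME-hard.
\end{theorem}
\begin{proof}
The intruder sends a decision tree for each $Q_j$, and $B$ replies with $n$ ballots as in Example~\ref{ex:vote}. The public names are $I,B,0,1$. Put
\[
\beta_1=\bigwedge_{j=1}^r x_j\bowtie x_j,\qquad
\alpha_1=\bigwedge_{i=1}^n\exists b_ie_i.\ \{b_i\}_{e_i}\bowtie c_i\wedge(b_i\bowtie0\vee b_i\bowtie1).
\]
The agent derives $\alpha_1$ with the witnesses $0$ and $s_i$.

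List $J_j$ as $i(j,1),\dots,i(j,l_j)$. For $1\le l\le l_j$, let $\delta_{j,l}$ be
\[
\bigl(b'_{i(j,l)}\bowtie0\wedge y_{j,l-1}\bowtie(y_{j,l},z_{j,l})\bigr)\vee
\bigl(b'_{i(j,l)}\bowtie1\wedge y_{j,l-1}\bowtie(z_{j,l},y_{j,l})\bigr).
\]
Obtain $\widehat\varphi$ from $\varphi$ by replacing the literals $p_i,\neg p_i,q_j,\neg q_j$ with $b'_i\bowtie1$, $b'_i\bowtie0$, $y_{j,l_j}\bowtie1$, $y_{j,l_j}\bowtie0$ respectively. Put
\[
\beta_2=\exists\vec b'\vec e'\vec y\vec z.\ \bigwedge_i\{b'_i\}_{e'_i}\bowtie c_i\ \wedge\ \bigwedge_j\Bigl(y_{j,0}\bowtie x_j\wedge\bigwedge_l\delta_{j,l}\Bigr)\ \wedge\ \widehat\varphi.
\]
This protocol is computable in polynomial time. The context in \eqref{eq:goal} has one case for each $v\in\{0,1\}^n$, with the equalities $\{b_i\}_{e_i}\bowtie c_i$ and $b_i\bowtie v_i$. We read $v|_{J_j}$ as the tree position $v_{i(j,1)}\cdots v_{i(j,l_j)}$, where $0$ means left.

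Suppose the functions $Q_j$ exist. Let $\sigma(x_j)$ be the complete tree of pairs of depth $l_j$ whose leaf at position $v|_{J_j}$ is $Q_j(v|_{J_j})$. In case $v$, take $b_i,e_i$ as witnesses for $b'_i,e'_i$. For the $y_{j,l}$ take the subtrees along that path, and for the $z_{j,l}$ their siblings. This is a solution, so \eqref{eq:goal} holds by Theorem~\ref{thm:cases}.

Conversely, suppose $\sigma$ gives an attack. Let $Q_j(v|_{J_j})$ be $1$ if $\sigma(x_j)$ has the name $1$ at position $v|_{J_j}$, and $0$ otherwise. Fix $v$. Its case has the evaluation $\theta$ given by $b_i\mapsto v_i$ and $c_i\mapsto\{v_i\}_{e_i}$. This map is injective on the ground members of $D$: the variables $e_i$ do not occur in them, so the replacement of the $c_i$ can be undone. By Observation~\ref{obs:eval}, $\approx$ contains no conflict of any of the three kinds. So $\sigma(\beta_2)$ has a solution $\mu$.

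Applying $\theta$ to the first group of conjuncts gives $\theta\mu(b'_i)=v_i$. Since $\sigma(x_j)$ is built from public names, $\theta\mu(y_{j,0})=\sigma(x_j)$. The conjuncts $\delta_{j,l}$ then force $\theta\mu(y_{j,l_j})$ to be the subterm of $\sigma(x_j)$ at position $v|_{J_j}$. So every equality of $\widehat\varphi$ that holds under $\mu$ comes from a literal that is true when $p_i=v_i$ and $q_j=Q_j(v|_{J_j})$. This assignment therefore satisfies $\varphi$.
\end{proof}

Together with part~1, this proves Theorem~\ref{thm:main}(2).

\subsection{Undecidability without ground conflicts}
An instance of \emph{second-order unification} is a finite set of equations between terms built from a finite signature $\Sigma$, first-order variables and function variables. We may assume that $\Sigma$ has a constant $a$. A \emph{unifier} $\tau$ assigns a ground $\Sigma$-term to each first-order variable, and a $\Sigma$-term over placeholders $w_1,\dots,w_p$ to each function variable of arity $p$. It must make the two sides of each equation identical, where
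\[
\tau(F(t_1,\dots,t_p))=\tau(F)[\tau(t_1)/w_1,\dots,\tau(t_p)/w_p].
\]
Levy and Veanes~\cite{LV00} proved that existence of a unifier is undecidable even when there are only two function variables, each occurring at most twice.

By naming subterms with new first-order variables, we turn such an instance into a set $\Delta$ of first-order equations together with four equations
\[
y_j=F_j(x_{j,1},\dots,x_{j,p})\qquad(1\le j\le4).
\]
Here the $F_j$ need not be distinct. We repeat an equation if there are fewer than four, and pad argument lists with $a$ before flattening to get a common arity $p$. None of this affects unifiability.

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
Let $\gr\notin R$. The public names are $I,B,0,1,2,3,4$, a symmetric key $k$, and the symbols of $\Sigma$. We encode first-order terms and placeholders as ciphertexts:
\[
\code{g(t_1,\dots,t_l)}=\{(g,(\code{t_1},(\cdots(\code{t_l},0)\cdots)))\}_k,\qquad
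\code{x}=\{x\}_k,\qquad\code{w_l}=c_l.
\]
For a constant $g$, the first clause reads $\{(g,0)\}_k$.

Let $\beta_1$ be the conjunction of $x\bowtie x$ over all first-order variables. Take a new variable $z_F\notin\Vq$ for each function variable $F$, and put
\begin{align*}
\alpha_1&=\exists be.\ \{b\}_e\bowtie c_0\wedge\Bigl[b\bowtie0\ \vee\ \bigvee_{j=1}^4\Bigl(b\bowtie j\wedge\bigwedge_{l=1}^p c_l\bowtie\code{x_{j,l}}\Bigr)\Bigr],\\
\beta_2&=\exists b'e'.\ \{b'\}_{e'}\bowtie c_0\wedge\Bigl[\Bigl(b'\bowtie0\wedge\bigwedge_{(t=u)\in\Delta}\code t\bowtie\code u\Bigr)\vee\bigvee_{j=1}^4\bigl(b'\bowtie j\wedge z_{F_j}\bowtie\code{y_j}\bigr)\Bigr].
\end{align*}
The role has eight disjunctions. After receiving $\beta_1$, the agent $B$ can express $\alpha_1$, and it derives $\alpha_1$ from the first disjunct with the witnesses $0$ and $s_0$. The context in \eqref{eq:goal} has five cases, numbered by the value $j$ of $b$.

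\medskip\noindent\emph{From a unifier to an attack.}
Let $\tau$ be a unifier. Choose $\sigma(x)$ so that $\{\sigma(x)\}_k=\code{\tau(x)}$. This is a term over public names, and $\sigma(\code t)=\code{\tau(t)}$ for every first-order term $t$. Put $\sigma(z_F)=\code{\tau(F)}$. This is built from public names and the $c_l$, so $\sigma(\beta_2)$ is expressible from $\sigma(X_1)$.

In every case take $b,e$ as witnesses for $b',e'$. In case $0$, the equalities coming from $\Delta$ have identical sides. In case $j\ge1$ we have $c_l\approx\code{\tau(x_{j,l})}$ for $1\le l\le p$. Repeated use of (E2) gives
\[
\sigma(z_{F_j})\approx\code{\tau(F_j(x_{j,1},\dots,x_{j,p}))}=\sigma(\code{y_j}).
\]
So every case satisfies $\sigma(\beta_2)$, and \eqref{eq:goal} holds.

\medskip\noindent\emph{From an attack to a unifier.}
Let $\sigma$ give an attack. Define $\theta_j$ by $b\mapsto j$ and $c_0\mapsto\{j\}_e$, and, when $j\ge1$, also $c_l\mapsto\sigma(\code{x_{j,l}})$ for $1\le l\le p$. Each $\sigma(\code x)$ is a ciphertext built from public names, because $x$ was received before any $c_l$ was released. So $\theta_j$ fixes these terms, and $\theta_j$ is an evaluation of case $j$. As $\gr\notin R$, Observation~\ref{obs:eval} shows that no case is refuted.

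Thus $\sigma(\beta_2)$ has a solution $\mu$ in case $j$. The first conjunct forces $\theta_j\mu(b')=j$, so $\mu$ satisfies the disjunct numbered $j$. Applying $\theta_j$ to that disjunct, we obtain
\begin{equation}\label{eq:so}
\sigma(\code t)=\sigma(\code u)\ \text{ for }(t=u)\in\Delta,\qquad
\theta_j(\sigma(z_{F_j}))=\sigma(\code{y_j})\ \text{ for }1\le j\le4.
\end{equation}

The intruder's terms need not be encodings, so we decode arbitrary terms. Say that $t$ has \emph{shape $g$} if $t=\{(g,(t_1,(\cdots(t_l,0)\cdots)))\}_k$, where $g\in\Sigma$ has arity $l$. For such a term put $t^\circ=g(t_1^\circ,\dots,t_l^\circ)$. Put $c_l^\circ=w_l$ for $1\le l\le p$, and $t^\circ=a$ for all remaining terms. Define
\[
\tau(x)=\sigma(\code x)^\circ,\qquad\tau(F)=\sigma(z_F)^\circ.
\]
No placeholder occurs in $\tau(x)$, since no $c_l$ occurs in $\sigma(\code x)$. By induction, $\sigma(\code t)^\circ=\tau(t)$ for first-order $t$. So $\tau$ unifies $\Delta$ by \eqref{eq:so}.

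We claim that for $j\ge1$ and every $t$ derivable from $\sigma(X_1)$,
\begin{equation}\label{eq:dec}
\theta_j(t)^\circ=t^\circ[\tau(x_{j,1})/w_1,\dots,\tau(x_{j,p})/w_p].
\end{equation}
If $t=c_l$ with $l\ge1$, both sides are $\tau(x_{j,l})$. If $t$ is $c_0$ or a name, both sides are $a$. Now let $t$ be open. On ground members of $D$, the map $\theta_j$ preserves top symbols, and it commutes with pairing because derivable pairs are open. Below its root, a shape prescribes only pairs and names. So $\theta_j(t)$ has shape $g$ exactly when $t$ does, and its arguments are then the images of those of $t$. In that event \eqref{eq:dec} follows by induction. If $t$ has no shape, both sides are $a$. Here $\theta_j(t)$ cannot be some $c_l$, since that would make the underivable name $s_l$ a part of $t$.

Finally, $z_{F_j}\in\pubs(\beta_2)$, so $\sigma(X_1)$ derives $\sigma(z_{F_j})$. By \eqref{eq:so} and \eqref{eq:dec}, $\tau(F_j(x_{j,1},\dots,x_{j,p}))=\tau(y_j)$. Hence $\tau$ is a unifier.
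\end{proof}

\section{Extended syntax}\label{sec:ext}

We now add the remaining constructs of~\cite{RSS22}: predicates $P(t_1,\dots,t_r)$, memberships $t\lm\ell$ with $\ell$ a finite set of names, and assertions $t\says\alpha$. Their terms are, respectively, the $t_i$; $t$ and the entries of $\ell$; and $t$ and the terms of $\alpha$. The new rules are
\[
\frac{t\lm\{m\}}{t\bowtie m}\qquad
\frac{t\bowtie m\quad m\in\ell}{t\lm\ell}\,\dagger\qquad
\frac{t\lm\ell\quad t\lm\ell'}{t\lm\ell\cap\ell'}\qquad
\frac{t\lm\ell\quad t\bowtie u}{u\lm\ell}\qquad
\frac{\alpha\quad S\dy\mathit{sk}_a}{\mathit{pk}_a\says\alpha}\,\dagger
\]
where the names $\mathit{pk}_a,\mathit{sk}_a$ form the key pair of agent $a$. The first $\dagger$ requires the entries of $\ell$ to be known, as in~\cite{RSS24}. The second only requires the public key to be known. When forming cases, we treat all three constructs as atoms, like equalities.

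\begin{theorem}
Theorem~\ref{thm:main} and Observation~\ref{obs:cons} hold for the extended syntax. Disjunctions in the scope of \emph{says} need not be counted in $d$.
\end{theorem}
\begin{proof}
Fix a case $(T;E)$. An \emph{anchor} is a name in $D$ or the left side of a membership in $E$. An anchor $t$ \emph{offers} $\ell$ if $t\lm\ell$ is in $E$, or if $t$ is a name and $t\in\ell\subseteq D$. A set of anchors \emph{yields} $\ell$ if $\ell$ is the intersection of one or more sets offered by its members. Add a clause to the definitions of $\approx$ and $\sim$:
\begin{enumerate}
\item[(E3)] if a set of pairwise equivalent anchors yields $\{m\}$, its members are equivalent to $m$.
\end{enumerate}
The case satisfies $t\lm\ell$ if the anchors equivalent to $t$ yield $\ell$. It satisfies a predicate or \emph{says} assertion that belongs to $E$. It also satisfies $\mathit{pk}_a\says\alpha$ if $\mathit{sk}_a\in D$ and it satisfies $\alpha$. A solution still assigns values to all bound variables of the goal. To test whether a subformula belongs to $E$, we apply the solution to its free variables only. We go through the earlier proofs in order.

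\emph{Observation~\ref{obs:expr} and Theorem~\ref{thm:cases}.} The five new rules preserve expressibility and satisfaction, the first by (E3). Conversely, every offered membership is derivable. So the four list rules derive all satisfied memberships and all equalities added by (E3). Satisfied predicate and \emph{says} assertions are derived by $\mathsf{ax}$ or the last rule.

\emph{Lemmas~\ref{lem:local} and~\ref{lem:conf}.} All anchors lie in $Z$, where equality of values is $\sim$. So equality of values satisfies (E3). The rest is unchanged.

\emph{Lemma~\ref{lem:wit}.} If $\mu(\delta)\in E$ for a subformula $\delta$, then $\mu(x)\in\st(E)\subseteq W$ for each $x\in\bv(\gamma)$ free in $\delta$. So $\nu(\delta)=\mu(\delta)$. Likewise $\mu(t)=\mathit{pk}_a$ implies $\nu(t)=\mathit{pk}_a$. If $\mu(t)$ is equivalent to an anchor, its value is a class, and \eqref{eq:wit} gives $\nu(t)\approx\mu(t)$. So memberships are preserved too.

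\emph{Theorem~\ref{thm:deriv}.} A set of anchors yields $\ell$ exactly when some offered set contains $\ell$ and all such sets intersect in $\ell$. Among the sets offered by a name $m$ through the second clause, only $\ell\cup\{m\}$ matters. So this test takes polynomial time.

\emph{Theorem~\ref{thm:support}.} Allow steps of a fourth type, which merge two blocks by (E3) and mark nothing. The bound on the number of steps does not depend on their type. A $G$-zap maps each anchor of $\kappa$ to an anchor of $\kappa^*$ that offers at least the same sets. Hence \eqref{eq:inv} persists, and memberships satisfied under $\nu$ are satisfied under $\nu^*$.

Next, let $\delta$ be a predicate or \emph{says} subformula of $\beta$, and let $\lambda$ be $\nu\sigma$ restricted to its free variables. Suppose $\lambda(\delta)=\sigma(\delta')$ with $\delta'\in E$. Every ground term of $\lambda(\st(\delta))$ lies in $\nu\sigma(C)$ and is marked. By (Z1) and (Z2), $h$ commutes with renaming of variables. Apply $h$ to all terms on both sides. By Observation~\ref{obs:comm}, the instance of $\delta$ under $\nu^*\sigma^*$ is $\sigma^*(\delta')$. Finally, $h$ fixes $\mathit{pk}_a$, and $\mathit{sk}_a\in D$ implies $\mathit{sk}_a\in D^*$. So $\nu^*$ is again a solution. Lemma~\ref{lem:zap} concerns terms only and is unchanged.

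\emph{Lower bounds.} The cases in Section~\ref{sec:lower} contain no memberships, so their anchors are names. An evaluation identifies no two names. Equality under it therefore satisfies (E3), and Observation~\ref{obs:eval} still applies.

\emph{Observation~\ref{obs:cons}.} In its proof, read $\lm$ as membership, and read all predicate and \emph{says} assertions as true.
\end{proof}

\section{Future work}\label{sec:future}
Our results concern pairing and encryption. Lemma~\ref{lem:local} uses the freeness of these constructors, so operators such as XOR would need a different argument. One could also allow further conflicts, such as an equality between a term and one of its visible proper subterms. The upper bound would then require zaps that preserve the subterm relation. Finally, the undecidability proof gives the intruder five cases to consider, whereas disjunction-free protocols give one. We do not know the least number of cases that causes undecidability.

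\appendix
\section{Proofs for Sections~\ref{sec:model}--\ref{sec:prot}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:dy}]
(a) Take a minimal subproof whose conclusion contains $s$. It is not an axiom, since $s\notin\st(X)$. It does not end in a destructor, since the major premise would contain $s$. So it ends in a constructor whose premises do not contain $s$, and its conclusion is $s$.

(b) The terms described are derivable, include $S_0\cup Y$, and are closed under constructors. Consider a destructor whose premises are among them. If the major premise was built by a constructor from two such terms, the conclusion is one of those two. Otherwise the major premise is derivable from $S_0$. Any key premise is then free of $\Vq$, so it too is derivable from $S_0$. Hence so is the conclusion.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:expr}]
Use induction on the proof. For $\mathsf{eq}$, $\mathsf{proj}$ and the rules marked $\dagger$, the claim is a side condition. In ${\vee}\mathsf{e}$ and $\exists\mathsf{e}$, the first premise is expressible, so the extended left sides are contexts. In $\exists\mathsf{e}$, the conclusion is expressible from $S\cup\{x\}$ and does not contain $x$, so it is expressible from $S$ by Lemma~\ref{lem:dy}(b). The other rules are immediate.

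Now consider $\exists\mathsf{i}$. The terms of $\alpha$ without $x$ are terms of the expressible premise. By Lemma~\ref{lem:dy}(b), a term containing $x$ is derivable from $S$ and the bound variables exactly when all subterms on the paths to $x$, and their siblings, are derivable. This is abstractability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cases}]
Suppose the condition holds. Applying ${\wedge}\mathsf{e}$, ${\vee}\mathsf{e}$ and $\exists\mathsf{e}$ to $A$ reduces the goal to subgoals $\gamma$, each belonging to a case $(T;E)$. In such a subgoal the set of terms is $T$, and all of $E$ is derivable. The derivable equalities form an equivalence on $D$ that satisfies (E1) and (E2), so they include $\approx$. If the case is refuted, apply $\bot$. Otherwise derive $\gamma$ by introduction rules, following the definition of satisfaction. The conditions $\dagger$ hold because instantiating quantified variables by members of $D$ preserves expressibility, by Lemma~\ref{lem:dy}(b).

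Conversely, take a proof of $(S;A)\vdash_R\gamma$. Then $\gamma$ is expressible by Observation~\ref{obs:expr}. Fix an unrefuted case $(T;E)$. It satisfies every member of $A$: follow the chosen disjuncts and use each quantified variable as its own witness.

Each sequent of the proof has the form $(S\cup Y';A')\vdash\gamma'$, where $Y'$ consists of variables introduced by $\exists\mathsf{e}$. We may take these to be outside $T$. We show by induction that, for every $\rho:Y'\to D$, if the case satisfies $\rho(A')$ then it satisfies $\rho(\gamma')$.

By Lemma~\ref{lem:dy}(b), $S\cup Y'\dy t$ implies $\rho(t)\in D$. Together with (E2), this handles the equality rules and $\exists\mathsf{i}$. The rule $\mathsf{ax}$ and the rules for $\wedge$ and $\vee$ follow from the definition of satisfaction. For $\exists\mathsf{e}$, extend $\rho$ by a witness for the first premise. For $\bot$, a substitution instance of a conflict is a conflict of the same kind, so the premise cannot be satisfied in an unrefuted case. At the root $Y'$ is empty, and we conclude that the case satisfies $\gamma$.
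\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:cons}]
One direction is trivial. For the other, interpret assertions in the algebra of ground terms, with $\bowtie$ as identity. All rules of $\vdash_R$ are sound for this interpretation, since no instance of a conflict has identical sides. By induction along the run, every $\sigma(\beta_i)$ and every $\sigma(\alpha_i)$ is true.

Each context in the definition of the attack has a single case, since it contains no disjunction. By the previous paragraph, some assignment of ground terms to variables makes all atoms of that case true. This assignment identifies any two terms related by $\approx$, so the case is not refuted. By Theorem~\ref{thm:cases}, the case satisfies the assertion to be derived. The derivation built in the proof of that theorem then uses none of ${\vee}\mathsf{i}$, ${\vee}\mathsf{e}$ and $\bot$.
\end{proof}

\end{document}
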